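# Ghost Tables in Quasisymmetry Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive square table that is quasisymmetric and has homogeneous margins is symmetric. We determine the remaining complex solutions of these equations for the family of models of Kateri, Mohammadi and Sturmfels. Their closure is an irreducible Cohen–Macaulay variety, and those with positive symmetric part are Hermitian. Their Hessian weights add up to the excess in Mahler's inequality for a graphical zonotope. We prove that this excess is a Pearson divergence, for every zonoid.

**Keywords:** square contingency tables; marginal homogeneity; Gröbner bases; spanning trees; volume product; Pearson divergence.

## 1. Introduction

A basic tool for square contingency tables is the theorem of Caussinus (1965): a positive table is symmetric (S) exactly when it is quasisymmetric (QS) and marginally homogeneous (MH). Table 1 shows that positivity cannot be dropped. All its margins equal $1/3$, and it satisfies the QS equation $p_{12}p_{23}p_{31}=p_{21}p_{32}p_{13}$.

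$$\frac19\begin{bmatrix}1&1+\sqrt{-3}&1-\sqrt{-3}\\ 1-\sqrt{-3}&1&1+\sqrt{-3}\\ 1+\sqrt{-3}&1-\sqrt{-3}&1\end{bmatrix}$$

*Table 1: A solution of QS and MH that is not symmetric.*

Kateri, Mohammadi and Sturmfels (2015), henceforth KMS, introduced models ${\rm QS}_t$ that join classical quasisymmetry ($t=0$) to its Pearsonian version ($t=1$). They extended Caussinus's theorem to all of these. In their Example 2.4 they note that, for $3\times3$ tables, the equations also have a quadric of solutions that misses the positive orthant. Table 1 lies on that quadric. We call the non-symmetric solutions *ghosts*. What are the ghosts of larger tables, and what do they measure?

We answer both parts for tables supported on any connected graph. For $I\times I$ tables with $I\ge3$, the closure of the set of ghosts is irreducible of degree $I^{I-2}-1$, and we give a Gröbner basis for its prime ideal. If $t<1$ and the symmetric part is fixed and positive, then there are finitely many ghosts, and all are Hermitian. Each therefore has a positive Hessian weight $\omega$. With $r=I-1$, we prove that

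$$\sum_{\text{ghosts }\mathbf p}\omega(\mathbf p)\;=\;\frac{r!}{4^r}\,{\rm vol}(Z)\,{\rm vol}(Z^\circ)-1\;=\;\chi^2(\nu,\mu).\tag{1}$$

Here $Z$ is the zonotope of the weighted graph and $Z^\circ$ is its polar. The last term is Pearson's divergence between two random spanning trees, the shortest-path tree for exponential edge lengths and the weighted uniform tree. In the smallest case, Table 1 and its transpose each have weight $1/16$, and the regular hexagon has volume product $9$ where the square has $8$.

The second equality in (1) holds for all zonotopes and for their limits, the zonoids. That the middle term is non-negative for zonoids is the theorem of Reisner (1985, 1986). Gordon, Meyer and Reisner (1988) gave a second proof, and Böröczky and Hug (2010) proved a stability estimate. Our formula turns the inequality into an identity whose remainder is a variance. We know of no earlier formula of this kind.

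Statistical work on Caussinus's theorem, including the recent variant of Nakamura, Nakagawa and Tahata (2025), stays inside the probability simplex. The closest relatives of our results lie elsewhere. Lindberg, Boston and Lesieutre (2020) split off an irreducible non-trivial component of the power flow equations, which are a trigonometric form of ours. For $t=1$, the ghosts are closely related to Bloch's incidence variety over a graph hypersurface, studied by Bath, Denham, Schulze and Walther (2025). The first equality in (1) is a case of the amplitude formula of Arkani-Hamed, He and Lam (2021); see also Sturmfels and Telen (2021). The terms of that formula are complex in general. We show that marginal homogeneity makes every term positive, and we give a direct proof.

Section 2 fixes notation and finds a polynomial that vanishes on ghosts. Section 3 computes the primary decomposition. In Section 4 we locate and count the Hermitian ghosts. Sections 5 and 6 prove the two equalities in (1).

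## 2. Marginal Homogeneity

Let $G$ be a connected simple graph on $\{1,\dots,I\}$ with edge set $E$. Put $r=I-1\ge1$ and $m=|E|$, and let $\tau$ be the number of spanning trees. A *table* $\mathbf p$ has complex entries $p_{ij},p_{ji}$ for $\{i,j\}\in E$. Square tables are the case $G=K_I$. We omit the diagonal and the normalization, which play no role in the equations. Write

$$s_{ij}=\frac{p_{ij}+p_{ji}}2,\qquad y_{ij}=\frac{p_{ij}-p_{ji}}2 .$$

The model S is given by $\mathbf y=0$. The model MH says that $\mathbf y$ is a *flow*, that is, $\sum_j y_{ij}=0$ for all $i$. For $t\in[0,1]$, the model ${\rm QS}_t$ is

$$y_{ij}=s_{ij}\,d_{ij}(\mathbf a),\qquad d_{ij}(\mathbf a)=\frac{(1+t)(a_i-a_j)}{c_i+c_j},\qquad c_i=1+(1-t)a_i.\tag2$$

Let $\mathcal I_G\subset\mathbb C[\mathbf s,\mathbf y]$ be its prime ideal. We set

$$\lambda=\frac{1-t}{1+t},\qquad q_{ij}=\frac{p_{ij}+tp_{ji}}{1+t}=s_{ij}+\lambda y_{ij}.$$

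On the model, $q_{ij}=2s_{ij}c_i/(c_i+c_j)$. So for $t<1$ the invertible linear map $\mathbf p\mapsto\mathbf q$ carries ${\rm QS}_t$ to ${\rm QS}_0$.

We write $s_A$ and $y_A$ for products over an edge set $A$. For a cycle $C$, traversed in either direction, let

$$P^C=\sum_{A\subseteq C,\ |A|\text{ odd}}\lambda^{|A|-1}\,y_A\,s_{C\setminus A},\qquad\text{so that}\qquad 2\lambda P^C=\prod_{ij\in C}q_{ij}-\prod_{ij\in C}q_{ji}.\tag3$$

Up to scaling, these are the cycle polynomials of KMS. They lie in $\mathcal I_G$, by the second formula if $t<1$, and because $\sum_{ij\in C}(a_i-a_j)=0$ if $t=1$.

Let $\mathcal J_G$ be the sum of $\mathcal I_G$ and the linear ideal of MH. A *ghost* is a point of the variety $V(\mathcal J_G)$ with $\mathbf y\neq0$. We shall need two sums over the spanning trees $T$ of $G$:

$$\Psi(\mathbf s)=\sum_T s_T,\qquad W(\mathbf p)=\sum_T\ \prod_{i\to j\text{ in }T}q_{ij}.$$

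In the second sum, each tree is oriented towards the vertex $I$.

**Proposition 2.1.** *If a table of the form (2) satisfies MH and $\mathbf a$ is not constant, then $W(\mathbf p)=0$.*

*Proof.* Define a matrix $L$ by $(Lx)_i=\sum_jq_{ij}(x_i-x_j)$. By (2), we have $q_{ij}(a_i-a_j)=2c_iy_{ij}/(1+t)$, so MH gives $L\mathbf a=0$. Also $L\mathbf 1=0$. Hence the non-zero vector $(a_i-a_I)_{i<I}$ is in the kernel of $L$ with its last row and column deleted. The determinant of that submatrix is $W$, by the directed matrix-tree theorem. $\square$

Since $W>0$ on positive tables, this explains why Caussinus's theorem holds for every $t$.

**Example 2.2.** For $G=K_3$, MH says that $y_{12}=y_{23}=y_{31}=:y$. The cubic (3) then equals $y\cdot W$, and

$$W=s_{12}s_{13}+s_{12}s_{23}+s_{13}s_{23}+\lambda^2y^2 .$$

This is the quadric observed by KMS. $\diamondsuit$

## 3. Equations for the Ghost Variety

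Number the edges $1,\dots,m$ and orient each one. Fix a term order that refines the weights $2^e$ for $y_e$ and $2^{e+1}$ for $s_e$. The leading terms of the cycle polynomials generate

$$\mathcal M=\langle\, y_{\min C}\;s_{C\setminus\min C}\;:\;C\text{ a cycle of }G\,\rangle .$$

The *weight* of a forest is the sum of $2^e$ over its edges. Let $T_0$ be the heaviest spanning tree. For a spanning tree $T$, let $R(T)$ consist of those $e\in T$ that are not the smallest edge in their fundamental cut.

The simplicial complex with Stanley–Reisner ideal $\mathcal M$ is the external activity complex of Ardila and Boocher (2016). Its shellability is due to Ardila, Castillo and Samper (2016). We include a proof in the form that we need.

**Lemma 3.1.** *This complex has one facet for each spanning tree, and all facets have size $m+r$. Increasing weight is a shelling order, in which $s_{R(T)}$ is the minimal new face at the tree $T$.*

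*Proof.* For $A\subseteq E$, let $Y(A)$ be the set of edges $e$ not spanned by $\{f\in A:f>e\}$. Then $s_Ay_Y$ is a face exactly when $Y\subseteq Y(A)$. By the greedy algorithm, $A\cap Y(A)$ is the heaviest spanning forest of $A$.

Two moves enlarge $A$ without changing $Y(A)$. The first adds an edge outside $A\cup Y(A)$. The second adds the smallest edge $e$ not spanned by $A$. To justify the second, note that every $f<e$ is spanned by $A$, so no path in $A\cup\{e\}$ between the ends of $f$ uses $e$.

A facet therefore has $Y=Y(A)$ and $A\cup Y=E$, and $T=A\cap Y$ is a spanning tree. The facet is determined by $T$, because $Y(A)=Y(T)$. Every tree occurs, as one sees by applying the first move repeatedly to $A=T$. Write $A_T$ for the resulting set $A$.

Suppose that $R(T)\subseteq A_{T'}$, and extend $R(T)$ to a spanning tree $T''\subseteq A_{T'}$. By the cut criterion for minimal trees, $T$ is the lightest tree containing $R(T)$. The heaviest tree in $A_{T'}$ is $T'$. Comparing both with $T''$ shows that $T'$ does not precede $T$. So $s_{R(T)}$ is a new face.

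Conversely, let $e\in R(T)$, and apply the moves to $A_T\setminus\{e\}$. If this set spans $G$, we obtain a tree in $A_T$ other than $T$. Otherwise we obtain $T$ with $e$ replaced by the smallest edge of its cut. Both trees are lighter than $T$. So deleting $s_e$ from the facet of $T$ gives an old face. $\square$

We can now describe the intersection of ${\rm QS}_t$ with MH as a scheme.

**Theorem 3.2.** *Let $G$ be $2$-connected with $I\geq3$, and let $t\in[0,1]$. Then*

$$\mathcal J_G=\langle\mathbf y\rangle\cap\mathcal K_G,\qquad\text{where }\ \mathcal K_G=\mathcal J_G+\langle W\rangle .$$

*The ideal $\mathcal K_G$ is prime and Cohen–Macaulay, of affine dimension $m$ and degree $\tau-1$. The cycle polynomials, the net flows across the fundamental cuts of $T_0$, and $W$ form a Gröbner basis with squarefree leading terms. Finally, $\langle\mathbf y\rangle+\mathcal K_G=\langle\mathbf y,\Psi(\mathbf s)\rangle$.*

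Thus the ghost variety meets the symmetry model in the Kirchhoff hypersurface of $G$, which is familiar from Feynman integrals (Bloch, Esnault and Kreimer, 2006).

*Proof.* We use a standard fact twice: a radical equidimensional homogeneous ideal equals every homogeneous ideal that contains it and has the same dimension and degree.

**Step 1: The initial ideal of $\mathcal J_G$.** The ideal $\mathcal I_G$ has dimension $m+r$ and degree $\tau$. For $t<1$ this is the toric case of KMS (Proposition 3.7), in the coordinates $\mathbf q$. For $t=1$ it follows from Ardila and Boocher (2016), who show that the multidegree of the closure of a linear space in $(\mathbb P^1)^m$ is the generating polynomial of the bases of its matroid. Since $\mathcal M\subseteq{\rm in}(\mathcal I_G)$, Lemma 3.1 gives equality.

The net flows across the fundamental cuts of $T_0$ generate the ideal of MH. Each $e\in T_0$ is the largest edge of its cut, so their leading terms are the $y_e$ with $e\in T_0$. These variables occur in no generator of $\mathcal M$, because no edge of $T_0$ is the smallest edge of a cycle. Buchberger's criterion now gives

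$${\rm in}(\mathcal J_G)=\mathcal M+\langle y_e:e\in T_0\rangle .$$

This ideal describes the complex of Lemma 3.1 with $r$ cone points removed. Hence $\mathcal J_G$ is radical and Cohen–Macaulay, of pure dimension $m$ and degree $\tau>1$. One of its minimal primes is $\langle\mathbf y\rangle$.

**Step 2: There is exactly one other component.** Let $X\subseteq(\mathbb P^1)^E$ be the closure of the set of points $\mathbf d(\mathbf a)$. It is irreducible of dimension $r$. Regard $d_e$ as the line of slope $d_e$ in the $(s_e,y_e)$-plane. The pairs $(\mathbf d,\mathbf p)$ with $\mathbf d\in X$ and $(s_e,y_e)\in d_e$ for all $e$ form a vector bundle over $X$. As $X$ is projective, this bundle maps onto $V(\mathcal I_G)$.

For $F\subseteq E$, let $X_F$ be the set of $\mathbf d\in X$ with $\{e:d_e=0\}=F$. We claim that

$$\dim X_F\le r-{\rm rk}(F),$$

where rk is the rank in the graphic matroid. Given $\mathbf d\in X_F$, let $H\supseteq F$ be the set of edges with $d_e\ne\pm1/\lambda$, where $1/0=\infty$. On a cycle in $H$, the equation $P^C=0$ determines any one slope from the others. Indeed, it reads $\prod q_{ij}/q_{ji}=1$ if $t<1$, and $\sum d_{ij}=0$ if $t=1$. Extend a spanning forest of $F$ to one of $H$. Up to finitely many choices, $\mathbf d$ is determined by its values on the added edges. This proves the claim.

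The fiber over $\mathbf d\in X_F$ has coordinates $s_e$ for $e\in F$ and $y_e$ for $e\notin F$. On it, MH imposes ${\rm rk}(E\setminus F)$ independent conditions. So the solutions over $X_F$ have dimension at most

$$m+r-{\rm rk}(F)-{\rm rk}(E\setminus F).$$

Since $G$ is $2$-connected, this is less than $m$ unless $F=E$ or $F=\emptyset$. The case $F=E$ gives S. The case $F=\emptyset$ gives the product of the open set $X_\emptyset$ with the space of flows, which is irreducible. By Step 1, we conclude that $\mathcal J_G=\langle\mathbf y\rangle\cap\mathcal K'$, where $\mathcal K'$ is prime of dimension $m$ and degree $\tau-1$.

**Step 3: The equations of that component.** The points $\mathbf d(\mathbf a)$ are dense in $X_\emptyset$, so $W\in\mathcal K'$ by Proposition 2.1. The leading term of $W$ is $s_{T_0}$. Hence

$${\rm in}(\mathcal K')\supseteq{\rm in}(\mathcal J_G)+\langle s_{T_0}\rangle.\tag4$$

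As $G$ has no bridges, $R(T_0)=T_0$. By Lemma 3.1, the right side of (4) describes the complex from Step 1 with the last facet of its shelling removed. This complex is pure and shellable, with $\tau-1$ facets of size $m$. So (4) is an equality. It follows that $\mathcal K'=\mathcal K_G$, that the listed polynomials form a Gröbner basis, and that $\mathcal K_G$ is Cohen–Macaulay. Setting $\mathbf y=0$ in the generators gives the last assertion. $\square$

**Remark 3.3.** Cycles and flows decompose over the blocks of a graph, and a flow vanishes on every bridge. So for any connected $G$, the ideal $\mathcal J_G$ is radical with $2^b$ components, where $b$ is the number of blocks that contain a cycle.

## 4. Hermitian Tables

From now on $G$ is any connected graph, $t<1$, and all $s_{ij}$ are positive real numbers. Let $\mathcal F(\mathbf s)$ be the set of complex points of $V(\mathcal J_G)$ with symmetric part $\mathbf s$. It consists of the symmetric table $\mathbf s$ and the ghosts above it.

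Let $\mathbb T=(\mathbb R/\pi\mathbb Z)^r$, with coordinates $\theta_1,\dots,\theta_r$, and put $\theta_I=0$. A *region* is a connected component of the complement of the hypersurfaces $\theta_i-\theta_j=\pi/2$, for $\{i,j\}\in E$. On the regions we define a map $\Phi$ to $\mathbb R^r$ by

$$\Phi_i(\theta)=\sum_j s_{ij}\tan(\theta_i-\theta_j),\qquad i=1,\dots,r .$$

**Lemma 4.1.** *The map $\Phi$ is a diffeomorphism from each region onto $\mathbb R^r$. Its Jacobian determinant is $\Psi$ evaluated at the weights $s_{ij}/\cos^2(\theta_i-\theta_j)$.*

*Proof.* On a connected lift of a region to $\mathbb R^r$, each edge difference $\theta_i-\theta_j$ stays in an open interval of length $\pi$. Since $G$ is connected, the lift is a bounded open polytope, and it projects injectively to $\mathbb T$.

On this polytope, $\Phi$ is the gradient of $-\sum_E s_{ij}\log|\cos(\theta_i-\theta_j)|$. The Hessian is the reduced Laplacian with the stated weights. It is positive definite, and the matrix-tree theorem gives its determinant. The function tends to $+\infty$ at the boundary, so its gradient takes every value exactly once. $\square$

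**Theorem 4.2.** *Every table in $\mathcal F(\mathbf s)$ is Hermitian. There is exactly one such table for each region, namely*

$$p_{ij}=s_{ij}\Bigl(1+\frac{\sqrt{-1}}{\lambda}\tan(\theta_i-\theta_j)\Bigr),\tag5$$

*where $\theta$ is the zero of $\Phi$ in that region.*

*Proof.* Let $\mathbf p\in\mathcal F(\mathbf s)$. The real part of $\mathbf y$ is a real flow. If it is not zero, then it is positive along some directed cycle. On that cycle,

$$|q_{ij}|^2-|q_{ji}|^2=4\lambda s_{ij}\,{\rm Re}(y_{ij})>0 .$$

This contradicts the vanishing of (3). So $\mathbf y$ is purely imaginary, and $\mathbf p$ is Hermitian.

The ratios $q_{ij}/q_{ji}$ now lie on the unit circle and differ from $-1$. The cycle equations say that they equal $\exp(2\sqrt{-1}(\theta_i-\theta_j))$ for a unique $\theta\in\mathbb T$. This is equivalent to (5). Conversely, (5) has the form (2) with $c_i=\exp(2\sqrt{-1}\,\theta_i)$. For such tables, MH reads $\Phi(\theta)=0$, and Lemma 4.1 finishes the proof. $\square$

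The argument with one critical point per region is a toric version of that in Varchenko (1995). As $t\to1$, the ghosts (5) escape to infinity.

**Corollary 4.3.** *We have $|\mathcal F(\mathbf s)|=\sum_H(-1)^{|H|-r}$, summed over the edge sets $H$ of connected spanning bipartite subgraphs. For $G=K_I$, this is the number of ordered partitions of a set of size $I-1$.*

*Proof.* We use the Euler characteristic with compact support, as is usual for toric arrangements (Ehrenborg, Readdy and Slone, 2009). Each region contributes $(-1)^r$. The hypersurfaces indexed by $H\subseteq E$ have a common point exactly when $H$ is bipartite. Their intersection is then a single point if $H$ is connected and spanning. Otherwise it is a translated torus of positive dimension, which contributes $0$. Inclusion–exclusion gives the formula.

Graphs with a proper $2$-coloring, counted with sign $(-1)^{|H|}$, have exponential generating function $2\mathrm e^x-1$. Connected bipartite graphs therefore have the function $\frac12\log(2\mathrm e^x-1)$, and our numbers for $K_I$ have the function $-\frac12\log(2\mathrm e^{-x}-1)$. Its derivative is $1/(2-\mathrm e^x)$, which enumerates ordered set partitions. $\square$

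So a positive symmetric $I\times I$ table has $2,\ 12,\ 74,\ 540$ ghosts for $I=3,4,5,6$.

**Remark 4.4.** Let $t=0$, and let $\mathbf n$ be a data table with homogeneous margins and symmetric part $\mathbf s$. The critical equations of the log-likelihood $\sum n_{ij}\log\bigl(c_i/(c_i+c_j)\bigr)$ are $\sum_j y_{ij}=0$. Hence the ghosts are the complex critical points other than the maximum likelihood estimate. With $c_I=1$, all their parameters lie on the unit circle.

## 5. Volume Products

Let $b_1,\dots,b_m$ be non-zero vectors spanning $\mathbb R^r$, and abbreviate $x_e=\langle b_e,x\rangle$. The zonotope $Z=\sum_e[-b_e,b_e]$ has support function $h(x)=\sum_e|x_e|$ and polar body $Z^\circ=\{h\le1\}$. For each basis $B$ among the $b_e$, let $D_B$ be the absolute value of its determinant. We use the standard formulas

$${\rm vol}(Z)=2^r\sum_BD_B,\qquad r!\,{\rm vol}(Z^\circ)=\int_{\mathbb R^r}\mathrm e^{-h(x)}\,dx.\tag6$$

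The normalized volume product

$$M(Z)=\frac{r!}{4^r}\,{\rm vol}(Z)\,{\rm vol}(Z^\circ)$$

equals $1$ for a cube. Mahler's inequality for zonoids, proved by Reisner, states that $M(Z)\ge1$.

The *graphical zonotope* $Z_{\mathbf s}$ has generators $s_{ij}(u_i-u_j)$, where $u_1,\dots,u_r$ are the unit vectors and $u_I=0$. Its bases are the spanning trees, with $D_T=s_T$. In coordinates, $h(x)=\sum_Es_{ij}|x_i-x_j|$, where $x_I=0$.

We define the *weight* of a table $\mathbf p\in\mathcal F(\mathbf s)$ by

$$\omega(\mathbf p)=\frac{\Psi(\mathbf s)}{\Psi\bigl((|q_{ij}|^2/s_{ij})_{ij}\bigr)} .$$

The symmetric table has weight $1$, and every ghost has weight in $(0,1)$. By Lemma 4.1 and (5), the denominator is the Jacobian determinant of $\Phi$. In the setting of Remark 4.4, the weight is a ratio of Hessian determinants of the log-likelihood in the coordinates $\log c_i$.

The next lemma is a multivariate form of an observation of Pitman and Williams (1967) on functions that preserve the Cauchy distribution.

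**Lemma 5.1.** *If $\theta$ is uniform on $\mathbb T$, then $\Phi(\theta)$ has characteristic function $\mathrm e^{-h(x)}$.*

*Proof.* By continuity, it suffices to treat $x=\kappa k$ with $\kappa>0$ and $k\in\mathbb Z^r$. Put $k_I=0$ and $k_{ij}=k_i-k_j$. For $\theta$ in a region, consider

$$g(\zeta)=\exp\Bigl(\sqrt{-1}\,\kappa\sum_E s_{ij}k_{ij}\tan(\theta_i-\theta_j+\zeta k_{ij})\Bigr).$$

For real $\zeta$ away from the poles, this equals $\exp\bigl(\sqrt{-1}\,\langle x,\Phi(\theta+\zeta k)\rangle\bigr)$.

On the upper half-plane, each summand has non-negative imaginary part. So $g$ is holomorphic there, bounded by $1$, and $\pi$-periodic. As ${\rm Im}\,\zeta\to\infty$, the summands tend uniformly to $\sqrt{-1}\,s_{ij}|k_{ij}|$, so $g\to\mathrm e^{-h(x)}$. By Cauchy's theorem, the mean of $g$ over every horizontal period is $\mathrm e^{-h(x)}$. Dominated convergence extends this to the real period $[0,\pi]$. Now average over $\theta$, and use that $\theta+\zeta k$ is uniform for each real $\zeta$. $\square$

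**Theorem 5.2.** *The weights of the ghosts above $\mathbf s$ add up to $M(Z_{\mathbf s})-1$.*

*Proof.* By Lemma 4.1, the random vector $\Phi(\theta)$ has the continuous density

$$\rho(\xi)=\pi^{-r}\sum_{\Phi(\theta)=\xi}\frac1{\det \Phi'(\theta)} .$$

Its characteristic function is integrable by Lemma 5.1. Fourier inversion gives $\rho(0)=(2\pi)^{-r}\int\mathrm e^{-h}$. Theorem 4.2 and (6) then yield

$$\sum_{\mathbf p\in\mathcal F(\mathbf s)}\omega(\mathbf p)=\Psi(\mathbf s)\,2^{-r}\int\mathrm e^{-h}=M(Z_{\mathbf s}).$$

The symmetric table contributes $1$. $\square$

**Example 5.3.** For $K_3$, the two ghosts satisfy $\lambda^2y^2=-\Psi(\mathbf s)$. Their total weight is

$$\frac{s_{12}s_{13}s_{23}}{(s_{12}+s_{13})(s_{12}+s_{23})(s_{13}+s_{23})}.$$

For $K_4$ with all $s_{ij}=1$, each of the twelve ghosts has weight $1/36$. So the three-dimensional permutohedron has $M=4/3$. $\diamondsuit$

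## 6. Pearson's Divergence

For probability distributions $\nu$ and $\mu$ on a finite set, write

$$\chi^2(\nu,\mu)=\sum_B\frac{(\nu(B)-\mu(B))^2}{\mu(B)}=\sum_B\frac{\nu(B)^2}{\mu(B)}-1 .$$

Up to a factor of $2$, this is the divergence that defines ${\rm QS}_1$. We now show that it also computes $M(Z)-1$ for an arbitrary zonotope $Z$.

Fix a vector $v\in\mathbb R^r$ that is *generic*, meaning that its coefficients in every basis $B$ are non-zero. Let $\varepsilon_{B,e}$ be the sign of the coefficient of $b_e$. Define

$$\Gamma_B=\{x:\ \varepsilon_{B,e}\,x_e>0\text{ for all }e\in B\},\qquad f_B=\mathbf 1_{\Gamma_B}\,\mathrm e^{-h},$$

$$\mu(B)=\frac{D_B}{\sum_{B'}D_{B'}},\qquad\nu(B)=D_B\int f_B .$$

**Theorem 6.1.** *For every zonotope $Z$, every generic $v$ and every $z\in\mathbb R^r$,*

$$\mathrm e^{-h(z)}=2^r\sum_BD_B\int f_B(x)\,f_B(x-z)\,dx.\tag7$$

*Consequently, $\nu$ is a probability distribution and $M(Z)=1+\chi^2(\nu,\mu)$.*

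The proof uses a random polytope. For $z=0$ it is the zero cell of a Poisson hyperplane tessellation, and labelling such cells by an extreme vertex is a classical device (Schneider and Weil, 2008, Chapter 10). Random polytopes also underlie the first proof of Reisner (1985).

*Proof.* Let $J_e$ be the closed interval with endpoints $0$ and $z_e$. Lengthen it at both ends by exponential random variables of rate $2$, all $2m$ of them independent, and call the result $J'_e$. The polytope

$$Q=\{x:\ x_e\in J'_e\text{ for all }e\}$$

has the origin in its interior. Any $r+1$ of its normals are linearly dependent, and the endpoints have a joint density. So, almost surely, no point lies on more than $r$ of the $2m$ bounding hyperplanes.

For a basis $B$, define a point $x^B$ as follows. For each $e\in B$, the number $x^B_e$ is the upper endpoint of $J'_e$ if $\varepsilon_{B,e}=1$, and the lower endpoint otherwise. A vertex of $Q$ maximizes $\langle v,\cdot\rangle$ exactly when $v$ is a non-negative combination of its outer normals. This happens exactly when the vertex is one of the points $x^B$. The maximizer is unique because $v$ is generic. Hence, almost surely, $x^B\in Q$ for exactly one basis $B$.

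The point $x^B$ takes values in $\Gamma_B\cap(z+\Gamma_B)$, where it has density

$$D_B\prod_{e\in B}2\exp\bigl(-2\,{\rm dist}(x_e,J_e)\bigr).$$

Given $x^B=x$, the events $x_e\in J'_e$ for $e\notin B$ are independent and have probabilities $\exp(-2\,{\rm dist}(x_e,J_e))$. Summing over $B$, we obtain

$$1=2^r\sum_BD_B\int_{\Gamma_B\cap(z+\Gamma_B)}\exp\Bigl(-2\sum_{e=1}^m{\rm dist}(x_e,J_e)\Bigr)\,dx .$$

Since

$$2\,{\rm dist}(x_e,J_e)=|x_e|+|x_e-z_e|-|z_e|,$$

the integrand equals $\exp\bigl(h(z)-h(x)-h(x-z)\bigr)$. This proves (7).

Taking $z=0$ in (7) and rescaling $x$ by $2$ gives $\sum_B\nu(B)=1$. Integrating (7) over $z$ gives

$$\int\mathrm e^{-h}=2^r\sum_B\frac{\nu(B)^2}{D_B}.$$

Multiply by $2^{-r}\sum_BD_B$ and use (6). The result is $M(Z)=\sum_B\nu(B)^2/\mu(B)$. $\square$

A *zonoid* is a convex body with support function $h(x)=\int|\langle b,x\rangle|\,d\sigma(b)$, for a finite measure $\sigma$ on the unit sphere. In this case, let $\mu$ be the probability measure on ordered bases that is proportional to $|\det B|\,d\sigma^{\otimes r}(B)$.

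**Corollary 6.2.** *Let $Z$ be a full-dimensional zonoid. For almost every $v$, the function*

$$\varrho(B)=2^{-r}\,{\rm vol}(Z)\int_{\Gamma_B}\mathrm e^{-h}$$

*has mean $1$ and variance $M(Z)-1$ under $\mu$.*

*Proof.* If $\sigma$ has finite support, then $\varrho=\nu/\mu$ and this is Theorem 6.1. In general, choose finitely supported measures $\sigma_k$ converging weakly to $\sigma$. By Fubini's theorem, almost every $v$ is generic for all $\sigma_k$ and for $\mu$-almost every $B$.

We have $h_k\to h$ uniformly on the sphere. So $M(Z_k)\to M(Z)$, and $\mathrm e^{-h_k}\to\mathrm e^{-h}$ in $L^1$, which implies that $\varrho_k\to\varrho$ uniformly. The function $\varrho$ is bounded, and it is continuous at every basis for which $v$ is generic. Since $\mu_k\to\mu$ weakly, the first two moments pass to the limit. $\square$

We return to graphs. Here $\mu(T)=s_T/\Psi(\mathbf s)$ is the law of the weighted uniform spanning tree. A second random tree is grown from a root by repeatedly attaching an edge that leaves the current tree, chosen with probability proportional to $s_e$. By lack of memory, this is the shortest-path tree for independent exponential edge lengths with rates $s_e$.

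**Corollary 6.3.** *Let $\nu$ be the law of the grown tree, for any choice of root. Then (1) holds. In particular, $\chi^2(\nu,\mu)$ does not depend on the root.*

*Proof.* Relabel the vertices so that the root is $I$, which changes neither the ghosts nor their weights. Take $v=u_1+\dots+u_r$. In any spanning tree $T$, this is a combination of the vectors $u_{\rm child}-u_{\rm parent}$ with positive coefficients. So $v$ is generic, and $\Gamma_T$ consists of those $x$ that increase away from the root.

Up to a null set, $\Gamma_T$ is the union of the cones $0=x_{i_1}<\dots<x_{i_I}$, over all vertex orders in which parents precede their children. Let $\gamma_k$ be the sum of the $s_e$ over the edges leaving $\{i_1,\dots,i_k\}$. On such a cone, $h(x)=\sum_k\gamma_k(x_{i_{k+1}}-x_{i_k})$. The cone therefore contributes $s_T/(\gamma_1\cdots\gamma_r)$ to $D_T\int f_T$. This is the probability of growing $T$ in that order. Now apply Theorems 5.2 and 6.1. $\square$

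For equal weights, the last assertion says that the probability that two independently grown trees coincide is the same for every root, in every connected graph.

**Example 6.4.** Let $G$ have the edges $12,13,14,23,24$, as in Example 3.8 of KMS, and let all $s_{ij}=1$. There are eight spanning trees, so the ghost variety has degree $7$. Write $\lambda y_{13}=\lambda y_{32}=\alpha\sqrt{-1}$ and $\lambda y_{14}=\lambda y_{42}=\beta\sqrt{-1}$. The two triangles give

$$3\alpha+\beta=\alpha^2(\alpha+\beta),\qquad\alpha+3\beta=\beta^2(\alpha+\beta).$$

There are six ghosts. Two have $\alpha=\beta=\pm\sqrt2$ and weight $1/54$. Four have $\alpha\beta=-1$ and $(\alpha+\beta)^2=2$, with weight $1/18$. The total weight is $7/27$.

The grown tree has the probabilities

$$\tfrac1{108}(29,15,15,14,14,9,6,6)\qquad\text{or}\qquad\tfrac1{36}(8,8,5,5,3,3,2,2),$$

according as the root has degree three or two. In both cases the squares add up to $17/108$, so $\chi^2(\nu,\mu)=8\cdot\frac{17}{108}-1=\frac7{27}$. $\diamondsuit$
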